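# On convergence of the Gauss-Newton method for convex composite optimization at nonregular points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $h$ be convex with minima set $C$, and let $F$ have a Lipschitz derivative. Li and Wang proved that the Gauss-Newton method for $f=h\circ F$ converges quadratically near a regular solution of $F(x)\in C$. We show that, at solutions with a given value $F(\bar x)\in C$, regularity can be dropped for almost every Jacobian $F'(\bar x)$ in the following cases. The local convergence is superlinear if $h$ has a growth function with integrable logarithm, R-quadratic if $h$ has weak sharp minima of any order or is symmetric about $F(\bar x)$, and Q-quadratic if $h$ is semialgebraic or separable. For every growth function whose logarithm is not integrable, we construct an $h$ for which local convergence can fail at almost every Jacobian.

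**Key words.** Gauss-Newton method – nonregular point – growth function – generic Jacobian – quadratic convergence

*Mathematics Subject Classification:* 90C30, 65K10

## 1. Introduction

The Gauss-Newton method treats the convex composite problem

$$(P)\qquad \min f(x):=h(F(x)),$$

with $h:R^m\to R$ convex and $F:R^n\to R^m$ continuously differentiable, by minimizing $h$ over successive linearizations of $F$. Feasibility problems, penalty functions and data fitting with a convex loss all have this form. We assume that the minima set $C$ of $h$ is nonempty, and we study the method near a solution of

$$F(x)\in C. \tag{1}$$

Jittorntrum and Osborne [12], for norms, and Womersley [17] obtained quadratic convergence to a strongly unique minimizer of $f$. Burke and Ferris [6] admitted nonisolated solutions under two hypotheses, weak sharpness of $C$ and regularity of (1). Li and Wang [15] removed the first hypothesis. Li and Ng relaxed the second to quasi-regularity [13] and to a weak-Robinson condition [14], and Ferreira, Gonçalves and Oliveira [9] treated quasi-regular points under a majorant condition. Quasi-regularity is also assumed in the analysis of linearized proximal methods for weak sharp minima of higher order [10,11].

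These regularity conditions make the linearized inclusion $F(x)+F'(x)d\in C$ solvable along the iteration, so that the Gauss-Newton step depends on $h$ only through $C$. This leaves out the typical overdetermined problem: if $C$ is a singleton and $m>n$, no solution is regular. The fast convergence results known to us that do not need solvability use sharpness of $f$ [8,17], the Euclidean structure of least squares [18], or second derivatives and a piecewise linear-quadratic $h$ [5].

Our aim is to remove the remaining hypothesis of Burke and Ferris, without changing the algorithm, for all Jacobians outside a null set. Fix $\bar y=F(\bar x)\in C$, let $F'$ be Lipschitz, and suppose that $h-h_{\min}\ge\omega(d(\cdot,C))$ near $\bar y$, where $\omega$ is convex and vanishes only at $0$. We prove that

$$\int_0^1|\log\omega(t)|\,dt<\infty \tag{2}$$

implies local superlinear convergence for almost every $F'(\bar x)$. The rate is R-quadratic if $\omega$ is any power. It is also R-quadratic, with no condition on $\omega$, if $h$ is symmetric about $\bar y$. For semialgebraic or separable $h$ it is Q-quadratic, and in the separable case the exceptional set is explicit. Maps of constant rank, whose solutions need not be isolated, are covered as well. Finally we show that the null set cannot be omitted and that (2) is the exact condition on $\omega$. Our results are local. We do not improve the semilocal criteria that [9,13,15] give at regular points.

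The notation is as follows. The norm on $R^n$ is arbitrary. All other spaces carry the Euclidean norm, and $B$ is the closed unit ball of $R^m$. For a set $U$, we write $d(x,U)$ for the distance from $x$ to $U$, $\operatorname{bd}U$ for its boundary and $|U|$ for its Lebesgue measure. The polar of a cone $T$ is $T^\circ$, and $h_{\min}=\min h$. A family of subspaces of $R^m$ is *null* if, for each $r=1,\dots,m$, the $m\times r$ matrices of rank $r$ whose range belongs to the family have measure zero.

## 2. Preliminaries

Given $\Delta\in(0,+\infty]$, denote by $D_\Delta(x)$ the solution set of

$$\min\{h(F(x)+F'(x)d):\|d\|\le\Delta\}.$$

We study the method of [6,15].

**Algorithm 1.** Fix $\eta\ge1$, $\Delta\in(0,+\infty]$ and $x^0\in R^n$. For $k=0,1,\dots$, stop if $0\in D_\Delta(x^k)$. Otherwise take any $d^k\in D_\Delta(x^k)$ with $\|d^k\|\le\eta\,d(0,D_\Delta(x^k))$, and put $x^{k+1}=x^k+d^k$.

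A sequence that stops is continued as a constant sequence. From now on $\bar y\in C$ is fixed, and $T$ is the closed cone generated by $C-\bar y$.

**Definition 1.** *A growth function is a convex function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The function $h$ has growth $\omega$ at $\bar y$ if*

$$h(y)\ge h_{\min}+\omega(d(y,C))\quad\text{for all } y \text{ near }\bar y.$$

*It is quasi-symmetric at $\bar y$ if there is $\gamma\in(0,1]$ such that $h(\bar y-\gamma v)\le h(\bar y+v)$ for all $v$ near $0$.*

Growth $\alpha t^s$, with $\alpha>0$ and $s\ge1$, is the local form of weak sharp minima of order $s$ [15]. Every convex $h$ has some growth function at $\bar y$. One may take $\omega(t)=\int_0^t\min\{1,\chi(\tau)\}\,d\tau$, where $\chi(\tau)$ is the infimum of $h-h_{\min}$ over $\{y\in\bar y+B:d(y,C)\ge\tau\}$. Every even convex function is quasi-symmetric at $0$, however flat it is.

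**Definition 2.** *A point $\bar x$ with $F(\bar x)=\bar y$ is regular if $V^\perp\cap T^\circ=\{0\}$, where $V=\operatorname{range}F'(\bar x)$.*

This is the notion used in [6,15], written for a solution of (1). We need the following consequence of it, which is also recorded in [15, Proposition 1].

**Proposition 1** [6]. *Let $F(\bar x)=\bar y$ and let $\bar x$ be regular. For each $\Delta$ there is $\beta>0$ such that, for all $x$ near $\bar x$, the set $D_\Delta(x)$ is nonempty, $d(0,D_\Delta(x))\le\beta\,d(F(x),C)$, and $F(x)+F'(x)d\in C$ for every $d\in D_\Delta(x)$.*

**Definition 3.** *A subspace $V\subset R^m$ is isolating if $V\cap T=\{0\}$. For such $V$ and $\delta\ge0$, let $\mathcal A_V(\delta)$ consist of the affine sets*

$$\bar y+e+(I+E)V,\qquad E\in R^{m\times m},\quad \|E\|\le\delta,\quad \|e\|\le\delta^2.$$

*Let $\mu_V(\delta)$ be the supremum of $\|y-\bar y\|$ over all $y$ that minimize $h$ on some member of $\mathcal A_V(\delta)$.*

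The function $\mu_V$ is nondecreasing and $\mu_V(0)=0$. For small $\delta$ we have $(I+E)V\cap T=\{0\}$. Every recession direction of $h$ lies in $T$, so $h$ then has bounded level sets on each member of $\mathcal A_V(\delta)$ and attains its minimum there.

The next proposition holds for every convex $h$. Its case (i) is the local statement of [15, Theorem 1].

**Proposition 2.** *Let $F(\bar x)=\bar y$, let $F'$ be Lipschitz near $\bar x$, and put $V=\operatorname{range}F'(\bar x)$. Assume one of the following:*

(i) *$\bar x$ is regular, and $\mu:=0$;*

(ii) *$F'$ has constant rank near $\bar x$, $V$ is isolating, and $\mu:=\mu_V$ satisfies $\mu(\delta)=o(\delta)$.*

*Then there are $K>0$ and a neighborhood $M(\bar x)$ of $\bar x$ such that Algorithm 1 is well defined for $x^0\in M(\bar x)$, and each sequence it generates converges to some $x^*$ with $F(x^*)\in C$. The errors $\xi_k=\|x^k-x^*\|$ satisfy*

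$$\xi_k\le K2^{-k}\|x^0-\bar x\|,\qquad \xi_{k+1}\le K\big(\mu(K\xi_k)+\xi_k^2\big). \tag{3}$$

*Proof.* Put $g(x)=d(F(x),C)$. We first find $\beta$ such that, for $x$ near $\bar x$, the set $D_\Delta(x)$ is nonempty and

$$d(0,D_\Delta(x))\le\beta g(x),\qquad d(F(x)+F'(x)d,C)\le\mu(\beta g(x))\quad\forall d\in D_\Delta(x). \tag{4}$$

In case (i) this is Proposition 1. In case (ii) let $r=\dim V$. If $r=0$, then $F$ is locally constant and (4) is trivial. Otherwise choose a linear map $P:R^r\to R^n$ such that the columns of $W=F'(\bar x)P$ are an orthonormal basis of $V$, and put $\Phi(z)=F(\bar x+Pz)$.

By the constant rank theorem, $F$ maps a neighborhood of $\bar x$ onto an $r$-dimensional $C^1$ submanifold whose tangent space at $F(x)$ is $\operatorname{range}F'(x)$. Since $\Phi'(0)=W$ is injective, $\Phi$ parametrizes this manifold near $\bar y$. Hence for $x$ near $\bar x$ there is $z$, tending to $0$ as $x\to\bar x$, with

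$$F(x)=\Phi(z),\qquad \operatorname{range}F'(x)=\operatorname{range}\Phi'(z).$$

Let $L_1$ be a Lipschitz constant of $\Phi'$, and let $c=\min_{\|z'\|=1}d(Wz',T)>0$. For $x$ near $\bar x$,

$$g(x)\ge d(\Phi(z)-\bar y,T)\ge c\|z\|-\tfrac12L_1\|z\|^2\ge\tfrac c2\|z\|,\qquad \|F(x)-\bar y\|\le2\|z\|.$$

Set $E=(\Phi'(z)-W)W^T$ and $e=\Phi(z)-\bar y-\Phi'(z)z$. Then $(I+E)W=\Phi'(z)$, $\|E\|\le L_1\|z\|$ and $\|e\|\le\frac12L_1\|z\|^2$. Thus, for a constant $\beta_1$,

$$F(x)+\operatorname{range}F'(x)=\bar y+e+(I+E)V\in\mathcal A_V(\beta_1g(x)).$$

So $h$ has a minimizer $y$ on this affine set, and every minimizer satisfies $\|y-\bar y\|\le\mu(\beta_1g(x))\le g(x)$.

Near $\bar x$, the matrix $F'(x)P$ has all singular values at least $\frac12$, and so has the same range as $F'(x)$. Therefore $y=F(x)+F'(x)d$ with

$$\|d\|\le2\|P\|\,\|y-F(x)\|\le\beta g(x)\le\Delta,$$

where $\beta\ge\beta_1$ is a constant. It follows that $d\in D_\Delta(x)$, and that every element of $D_\Delta(x)$ gives a minimizer on the whole affine set. This proves (4).

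Let $L_0$ and $L$ be Lipschitz constants of $F$ and $F'$ near $\bar x$, and write $g_k=g(x^k)$. As long as $x^k$ lies in a small fixed ball about $\bar x$, (4) gives

$$\|d^k\|\le\eta\beta g_k,\qquad g_{k+1}\le\mu(\beta g_k)+\tfrac12L(\eta\beta g_k)^2\le\tfrac12g_k.$$

The total length of these steps is at most $2\eta\beta g_0\le2\eta\beta L_0\|x^0-\bar x\|$. By induction, the iterates stay in the ball if $x^0$ is close enough to $\bar x$. They converge to some $x^*$ with $g(x^*)=0$. Since $\xi_k\le2\eta\beta g_k$ and $g_k\le L_0\xi_k$, we obtain (3). □

The following fact is standard in conic integral geometry, see for example [1]. We include a short proof.

**Proposition 3.** *The subspaces $V$ with $V\cap T\ne\{0\}$ and $V^\perp\cap T^\circ\ne\{0\}$ form a null family.*

*Proof.* Let $Q=[-1,1]^r$, and let $W=(w_1,\dots,w_r)$ be a basis of such a subspace. After permuting the columns and changing a sign, there are $z\in Q$ with $z_1=1$ and a unit vector $\lambda\in T^\circ$ such that $Wz\in T$ and $W^T\lambda=0$. These conditions define a closed set of matrices. They imply that $w_1$ lies in the convex cone $T+\operatorname{span}\{w_2,\dots,w_r\}$ and that $\lambda$ supports this cone at $w_1$. The boundary of a convex set has measure zero, so Fubini's theorem completes the proof. □

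It remains to estimate $\mu_V$ for most isolating subspaces. Fix $r\ge1$ and an integer $\rho\ge1$, keep $Q=[-1,1]^r$, and put

$$\mathcal W_\rho=\{W\in R^{m\times r}:\ \|Wz\|\le\rho,\ \ d(Wz,T)\ge1/\rho\quad\forall z\in\operatorname{bd}Q\}.$$

This set is compact, and every basis of an $r$-dimensional isolating subspace belongs to some $\mathcal W_\rho$. For $R,\varepsilon>0$, let $\mathcal B(R,\varepsilon)$ be the set of $W\in\mathcal W_\rho$ for which there is an affine map $a:R^r\to R^m$ with $a(Q)\subset\varepsilon B$ such that

$$z\mapsto h\big(\bar y+R(Wz+a(z))\big) \tag{5}$$

attains its minimum over $Q$ at a point of $\operatorname{bd}Q$. The next estimate is the main tool of the paper.

**Proposition 4.** *Let $h$ have growth $\omega$ at $\bar y$. There is a constant $c$ such that, for all sufficiently small $R$ and $\varepsilon$,*

$$|\mathcal B(R,\varepsilon)|\le c\,\varepsilon\,\Big|\log\omega\Big(\frac R{2\rho}\Big)\Big|. \tag{6}$$

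*If $h$ is quasi-symmetric at $\bar y$, then also*

$$|\mathcal B(R,\varepsilon)|\le c\,\varepsilon\,|\log\varepsilon|. \tag{7}$$

*Proof.* Let $\varepsilon\le1/(2\rho)$. Take $R$ so small that the assumed inequalities of Definition 1, and also $h-h_{\min}\le1$, hold on $\bar y+R(\rho+1)B$. Put

$$H(v)=h(\bar y+Rv)-h_{\min},\qquad K_t=\{v\in(\rho+1)B:H(v)\le t\},\qquad t_0=\omega\big(R/(2\rho)\big).$$

Call $(t,\lambda)$ a *thin pair* if $t_0\le t\le1$, $\|\lambda\|=1$, and $\langle\lambda,v\rangle\le\varepsilon$ whenever $H(v)\le t$.

*Step 1. Each matrix in $\mathcal B(R,\varepsilon)$ produces a thin pair.* Let $z^0\in\operatorname{bd}Q$ minimize (5) over $Q$. Put $u=Wz^0+a(z^0)$ and $t=H(u)$. Then $u\in K_t$ and $d(u,T)\ge1/(2\rho)$, so $t_0\le t\le1$.

The open convex set $\{H<t\}$ contains $0$, has closure $\{H\le t\}$, and does not meet the convex set $\{Wz+a(z):z\in Q\}$. Hence there is a unit vector $\lambda$ with

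$$\langle\lambda,v\rangle\le\langle\lambda,Wz+a(z)\rangle\qquad\text{whenever } H(v)\le t,\ z\in Q.$$

Taking $z=0$ shows that $(t,\lambda)$ is thin. Taking $v=0$ and using $Q=-Q$ gives

$$|\langle\lambda,Wz\rangle|\le\varepsilon\qquad\forall z\in Q. \tag{8}$$

*Step 2. A few convex sets account for all thin pairs.* We construct a finite family $\mathcal G$ of convex sets, independent of $W$, such that for each thin pair $(t,\lambda)$ some $G\in\mathcal G$ satisfies

$$K_t\subset G,\qquad \langle\lambda,v\rangle\le c_1\varepsilon\quad\forall v\in G. \tag{9}$$

Here $c_1$ does not depend on $R$ or $\varepsilon$.

For (6), take the sets $G_i=\{H\le2^{-i}\}$ with $0\le i\le\log_2(1/t_0)$. Suppose that $2^{-i-1}<t\le2^{-i}$. Then $K_t\subset G_i$, and $H(v/2)\le H(v)/2<t$ for $v\in G_i$. So (9) holds with $c_1=2$, and the family has $O(|\log t_0|)$ members.

For (7), put $S_t=K_t+\varepsilon B$. These convex sets increase with $t$, and $\varepsilon B\subset S_t\subset(\rho+2)B$. For an integer $i\ge0$, let $G_i$ be the union of those $S_t$ for which

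$$2^i|\varepsilon B|\le|S_t|<2^{i+1}|\varepsilon B|.$$

Only $O(|\log\varepsilon|)$ of the $G_i$ are nonempty. Each $G_i$ is convex, and $|G_i|\le2|S_t|$ for every $S_t$ in the union.

Let $(t,\lambda)$ be thin, and let $G$ be the union to which $S_t$ contributes. For $v\in K_t$ we have $H(-\gamma v)\le t$, so $\langle\lambda,v\rangle\ge-\varepsilon/\gamma$. The values of $\langle\lambda,\cdot\rangle$ on $S_t$ therefore lie in an interval of length $\ell=(3+1/\gamma)\varepsilon$. Suppose that $v\in G$ and $s=\langle\lambda,v\rangle>0$. Since $0\in G$, the sets

$$\tfrac12\big(S_t+(k\ell/s)v\big),\qquad k=0,1,\dots,\lfloor s/\ell\rfloor,$$

lie in $G$, and their interiors are disjoint. Hence $(s/\ell)2^{-m}|S_t|\le|G|\le2|S_t|$. This gives (9) with $c_1=2^{m+1}(3+1/\gamma)$.

*Step 3. The measure estimate.* The set $\mathcal B(R,\varepsilon)$ is the union of $2r$ compact sets, according to the facet of $Q$ that contains $z^0$. By symmetry it suffices to treat the facet $z_1=1$. Fix the columns $w_2,\dots,w_r$, and put

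$$Z=\Big\{\sum_{j\ge2}z_jw_j:|z_j|\le1\Big\},\qquad X_G=G+Z+\varepsilon B\quad(G\in\mathcal G).$$

The convex sets $X_G$ do not depend on $w_1$.

Suppose that $W$ lies in the compact set under consideration. Take $u,t,\lambda$ from Step 1 and $G$ from (9). Since $u\in G$, we have $w_1\in X_G$. By (8) and (9), $\langle\lambda,\cdot\rangle\le(c_1+2)\varepsilon$ on $X_G$, while $\langle\lambda,w_1\rangle\ge-\varepsilon$. Thus

$$w_1\in X_G,\qquad w_1+(c_1+4)\varepsilon\lambda\notin X_G.$$

Put $\kappa=\sqrt m\,(c_1+4)\varepsilon$, and let $\mathbf e_1,\dots,\mathbf e_m$ be the coordinate vectors. The second point above lies in the convex hull of the $2m$ points $w_1\pm\kappa\mathbf e_j$, so one of them is outside $X_G$.

For a given $j$ and sign, the set $\{w\in X_G:w\pm\kappa\mathbf e_j\notin X_G\}$ meets every line parallel to $\mathbf e_j$ in a set of diameter at most $\kappa$. Since $\|w_1\|\le\rho$, the possible columns $w_1$ have measure at most $2m\kappa(2\rho)^{m-1}$ times the number of members of $\mathcal G$. Integration over $w_2,\dots,w_r\in\rho B$ proves (6) and (7). □

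## 3. Quadratic convergence

In [15, Theorem 1] the linearization meets $C$, so the shape of the other level sets of $h$ is irrelevant. At a nonregular point the step is determined by those level sets, which may become arbitrarily elongated as they shrink. Proposition 4 says that at each scale they can harm only a small set of Jacobians. Summing over the scales gives our main theorem.

**Theorem 1.** *Let $h$ be convex with minima set $C$, and let $\bar y\in C$. Assume one of the following conditions, and let $\varphi$ be as indicated, with $\varphi(0)=0$.*

a) *$h$ has growth $\omega$ at $\bar y$, and (2) holds. Here $\varphi(t)=o(t)$ is a function that may depend on $F,\eta,\Delta$.*

b) *$h$ has growth $\omega$ at $\bar y$, and $|\log\omega(t)|=O(t^{-\sigma})$ as $t\to0$, with $0<\sigma<1$. Here $\varphi(t)=t^p$, for any $p\in(1,2/(1+\sigma))$.*

c) *$h$ has growth $\alpha t^s$ at $\bar y$, for some $\alpha>0$ and $s\ge1$. Here $\varphi(t)=t^2|\log t|^q$, for any $q>2$.*

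d) *$h$ is quasi-symmetric at $\bar y$. Here $\varphi(t)=t^2|\log t|^q$, for any $q>1$.*

e) *$h$ is semialgebraic. Here $\varphi(t)=t^2$.*

*Then there is a null family $\mathcal E$ of subspaces, depending only on $h$ and $\bar y$, with the following property. Let $F(\bar x)=\bar y$, and let $F'$ be Lipschitz near $\bar x$. Suppose either that $\bar x$ is regular, or that $F'$ has constant rank near $\bar x$ and $\operatorname{range}F'(\bar x)\notin\mathcal E$. For all $\eta$ and $\Delta$ there are $K>0$ and a neighborhood $M(\bar x)$ such that every sequence generated by Algorithm 1 from $M(\bar x)$ converges to some $x^*$ with $F(x^*)\in C$, and*

$$\|x^{k+1}-x^*\|\le K\varphi(\|x^k-x^*\|),\qquad k=0,1,\dots. \tag{10}$$

*In cases* c), d) *and* e)*, moreover, $\|x^0-x^*\|<1$ and*

$$\|x^k-x^*\|\le\|x^0-x^*\|^{2^{k-1}},\qquad k=0,1,\dots. \tag{11}$$

*In particular, for almost every $A\in R^{m\times n}$, these conclusions hold for every $F$ with $F(\bar x)=\bar y$, $F'(\bar x)=A$ and $F'$ Lipschitz near $\bar x$.*

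*Proof.* We claim that all isolating subspaces outside a null family satisfy

$$\mu_V(\delta)=o(\delta)\ \text{ in case a)},\qquad \mu_V(\delta)=O(\varphi(\delta))\ \text{ in cases b)–e)}. \tag{12}$$

For $V=\{0\}$ we have $\mu_V(\delta)=\delta^2$. It suffices to consider rational $p$ and $q$. As countable unions of null sets are null, we may fix $r,\rho,p,q$ and prove (12) for $V=\operatorname{range}W$ and almost every $W\in\mathcal W_\rho$.

Put $R_j=2^{-j}$ and $\Lambda_j=|\log\omega(R_j/(2\rho))|$, and choose $\varepsilon_j$ as follows.

- In case a), (2) and the monotonicity of $\omega$ give $\sum R_j\Lambda_j<\infty$. Choose $\kappa_j\to\infty$ with $\sum\kappa_jR_j\Lambda_j<\infty$, and put $\varepsilon_j=\kappa_jR_j$.
- In case b), put $\varepsilon_j=R_j^{2/p-1}$, and note that $\sigma<2/p-1<1$.
- In cases c) and d), put $\varepsilon_j=j^{-q}$. In case c) we have $\Lambda_j=O(j)$, and in case d) we use $|\log\varepsilon_j|=O(\log j)$.

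In each case $\varepsilon_j\to0$ and $\varepsilon_j/R_j\to\infty$, and Proposition 4 gives $\sum_j|\mathcal B(R_j,\varepsilon_j)|<\infty$. By the Borel-Cantelli lemma, almost every $W\in\mathcal W_\rho$ lies outside $\mathcal B(R_j,\varepsilon_j)$ for all large $j$. Fix such a $W$, and put

$$\delta_j=\Big(\frac{\varepsilon_jR_j}{\rho+1}\Big)^{1/2}.$$

Then $\delta_j\to0$ and $\delta_j/R_j\to\infty$.

A member of $\mathcal A_V(\delta_j)$ is parametrized by $\bar y+R_j(Wz+a(z))$, $z\in R^r$, where $a(z)=EWz+e/R_j$. For large $j$ and $z\in Q$,

$$\|a(z)\|\le\rho\delta_j+\delta_j^2/R_j\le(\rho+1)\delta_j^2/R_j=\varepsilon_j.$$

So the convex function (5), with $R=R_j$, attains its minimum over $Q$ only in the interior of $Q$. By convexity this minimum is global, and all global minimizers lie in $Q$. Therefore $\mu_V(\delta_j)\le(\rho+1)R_j$ for large $j$.

Given a small $\delta>0$, let $j$ be the largest index with $\delta\le\delta_j$. Then $j\to\infty$ as $\delta\to0$, and

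$$\mu_V(\delta)\le2(\rho+1)R_{j+1},\qquad \delta_{j+1}<\delta.$$

In case a) we have $R_{j+1}=o(\delta_{j+1})$, and in case b) we have $R_{j+1}=O(\delta_{j+1}^p)$. In cases c) and d), $R_{j+1}=(\rho+1)(j+1)^q\delta_{j+1}^2$, and $\delta\le\delta_j\le2^{-j/2}$ gives $j=O(|\log\delta|)$. This proves (12) in cases a)–d).

For case e) we use standard facts of semialgebraic geometry [3]. On $\bar y+B$, the continuous semialgebraic functions $h-h_{\min}$ and $d(\cdot,C)$ have the same zeros, so the Łojasiewicz inequality gives condition c). Hence $\mu_V(\delta)=O(\delta^2|\log\delta|^3)$ outside a null family. By the Tarski-Seidenberg theorem, $\mu_V$ is a semialgebraic function of small $\delta>0$. Such a function either vanishes near $0$ or is asymptotic to $c\,\delta^b$, with $c\ne0$ and $b$ rational. The preceding bound forces $b\ge2$, and the claim is proved.

Let $\mathcal E$ consist of the subspaces of Proposition 3 and the isolating subspaces that violate (12). Under the hypotheses on $F$, case (i) or case (ii) of Proposition 2 applies. After shrinking $M(\bar x)$, (10) follows from (3) and (12).

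For (11), put $s_k=\log(1/\|x^k-x^*\|)$ as long as $x^k\ne x^*$, and take $q=0$ in case e). By (3) we may assume that $s_0$ is as large as we wish. Then (10) gives, inductively,

$$s_{k+1}\ge2s_k-q\log s_k-\log K\ge2s_k(1-s_k^{-1/2})\ge\tfrac32s_k.$$

For large $s_0$ it follows that $\sum_ks_k^{-1/2}\le\frac12$. Hence $s_k\ge2^ks_0\prod_{i<k}(1-s_i^{-1/2})\ge2^{k-1}s_0$.

Finally, if $n\ge m$, almost every $A$ is surjective, and then $\bar x$ is regular. If $n<m$, almost every $A$ is injective with range outside $\mathcal E$, and then $F'$ has rank $n$ near $\bar x$. □

For separable functions no growth condition is needed, and the admissible Jacobians can be named. A matrix of rank $r$ satisfies the *Haar condition* if any $r$ of its rows are linearly independent. This condition is classical in minimax approximation [16]. The estimate in the next proof is a relative of the theorem of Ben-Tal and Teboulle [2], who located minimizers of isotone functions of linear residuals in the convex hull of the solutions of square subsystems.

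**Theorem 2.** *Let $h(y)=\sum_{i=1}^mh_i(y_i)$ with arbitrary convex $h_i:R\to R$, and let $F(\bar x)=\bar y\in C$. Suppose that $F'$ is Lipschitz and of constant rank near $\bar x$, and that $F'(\bar x)$ satisfies the Haar condition. Then the convergence statement of Theorem 1 holds with $\varphi(t)=t^2$. For almost every value of $F'(\bar x)$, the rank and Haar conditions are automatic.*

*Proof.* Let $V=\operatorname{range}F'(\bar x)$ and $r=\dim V$. The projection of $V$ onto any $r$ coordinates is bijective. So a nonzero $v\in V$ has at least $m-r+1$ nonzero coordinates, and a nonzero $\lambda\in V^\perp$ has at least $r+1$. Consequently

$$\sum_i|\lambda_iv_i|>0\qquad\forall v\in V\setminus\{0\},\ \lambda\in V^\perp\setminus\{0\}. \tag{13}$$

The set $C$ is a product of intervals, so $\lambda_iv_i\le0$ for all $v\in T$ and $\lambda\in T^\circ$. If also $v\in V$ and $\lambda\in V^\perp$, then $\sum|\lambda_iv_i|=-\langle\lambda,v\rangle=0$. By (13), either $\bar x$ is regular or $V$ is isolating. In view of Proposition 2, it remains to show that $\mu_V(\delta)=O(\delta^2)$ in the second case.

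Suppose not. Then there are $\delta_k\to0$ and minimizers $y^k$ of $h$ on $\bar y+e^k+(I+E_k)V\in\mathcal A_V(\delta_k)$ such that $\tau_k=\|y^k-\bar y\|$ satisfies $\tau_k/\delta_k^2\to\infty$. Along a subsequence, $v^k=(y^k-\bar y)/\tau_k$ tends to a unit vector $v\in V$. As $v\notin T$, we have $y^k\notin C$ for large $k$.

By optimality, some subgradient of $h$ at $y^k$ is orthogonal to $(I+E_k)V$, and it is nonzero because $y^k\notin C$. Let $\lambda^k$ be its normalization. Along a further subsequence, $\lambda^k$ tends to a unit vector $\lambda\in V^\perp$. Since $0\in\partial h_i(\bar y_i)$ and $\partial h_i$ is monotone, $\lambda_i^kv_i^k\ge0$ for every $i$. Thus

$$\sum_i|\lambda_i^kv_i^k|=\langle\lambda^k,v^k\rangle=\langle\lambda^k,e^k\rangle/\tau_k\to0,$$

which contradicts (13).

The last assertion holds because almost every matrix has no vanishing minor, and maximal rank persists under small perturbations. □

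*Remark.* The usual argument compares function values. A minimizer $y$ on a member of $\mathcal A_V(\delta)$ satisfies $h(y)\le h(\bar y+e)\le h_{\min}+O(\delta^2)$. Under growth $\alpha t^s$ this gives $\mu_V(\delta)=O(\delta^{2/s})$, which yields superlinear convergence only for $s<2$. Theorem 1 gives R-order two for every $s$ and almost every Jacobian. Genericity results such as [4,7] add a linear term to the objective. Here $h$ and its minimizer $\bar y$ stay fixed, so all the degeneracy of $h$ is retained.

*Example 1.* Let $m>n$, let $A\in R^{m\times n}$ be injective, and let $w\notin\operatorname{range}A$. Consider

$$h(y)=\sum_{i=1}^m|y_i|^{s_i}\quad(s_i\ge1),\qquad F(x)=Ax+\langle x,x\rangle w.$$

For exponents below two, functions of this type appear in [15, Example 1]. Here $C=\{0\}$ and

$$F(x)+F'(x)(z-x)=Az+\big(2\langle x,z\rangle-\langle x,x\rangle\big)w.$$

The right side never vanishes when $x\ne0$. So the linearized inclusions are unsolvable, and $0$ is neither regular nor quasi-regular. If all $s_i>1$, then $0$ is not a strongly unique minimizer of $f$ either. Nevertheless, Theorem 2 gives Q-quadratic convergence for all exponents $s_i$ whenever $A$ satisfies the Haar condition, for instance when $A$ is a Vandermonde matrix with distinct nodes.

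Some Jacobians must be excluded. Take $h(y)=y_1^2+|y_2|$ and $F(x)=(x,x^2)$. The unique minimizer of $z^2+|2xz-x^2|$ is $z=x/2$, so $x^{k+1}=x^k/2$ near $0$.

## 4. Sharpness of the results

Theorem 1 differs from the regular case in requiring a condition on $h$, and in allowing a logarithm in (10). We now show that neither feature can be removed by enlarging the null set. Both constructions have $n=1$ and $m=2$. We write

$$u(\theta)=(\cos\theta,\sin\theta),\qquad v(\theta)=(-\sin\theta,\cos\theta),$$

so that $\langle u(\psi),v(\theta)\rangle=\sin(\psi-\theta)$.

**Theorem 3.** *Let $\omega$ be a growth function that violates (2). There is a convex $h:R^2\to R$ with $h(0)=0$ and $h(y)\ge\omega(\|y\|)$ that has the following property. For almost every $a\in R^2$ there is an analytic $F:R\to R^2$, with $F(0)=0$ and $F'(0)=a$, such that every neighborhood of $0$ contains a point $x^0$ at which Algorithm 1 stops although $F(x^0)\notin C$. If $\omega(t)\le t^3$ for small $t$, this holds for every $a\ne0$.*

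*Proof.* The function $\omega$ is an increasing homeomorphism of $[0,\infty)$. For $k\ge1$ put

$$\nu_k=16^{-k},\qquad b_k=\nu_k^2/16,\qquad R_k=\tfrac12\omega^{-1}(b_k^3).$$

Then $R_k$ decreases to $0$. Also $\sum R_k=\infty$, because

$$\int_0^\infty\omega^{-1}(e^{-s})\,ds=\int_0^{\omega^{-1}(1)}|\log\omega(t)|\,dt=\infty.$$

We can therefore choose successive disjoint blocks of integers $I_l=\{k_l,\dots,k_l'\}$, $l\ge1$, with $R_{k_1}\le\frac14$ and

$$\frac32\le\sum_{k_l<k\le k_l'}R_k\le2,\qquad \max\{2R_{k_{l+1}},\nu_{k_{l+1}}^2\}\le\gamma_l:=\frac{\nu_{k_l'}^2}{64}.$$

For $k\in I_l$ let $\theta_k=l+1-\sum_{k_l<i\le k}R_i$. Define

$$p_l(y)=\max_{k\in I_l}\nu_k^2\langle y,v(\theta_k)\rangle,\qquad h(y)=\max\Big\{\omega(\|y\|),\ \sup_l\big(p_l(y)-\gamma_l\big)\Big\}.$$

Since $p_l(y)\le\nu_{k_l}^2\|y\|\le\|y\|$, the function $h$ is finite and convex, with $h(0)=0$ and $C=\{0\}$.

For $a=\|a\|u(\vartheta)\ne0$, put

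$$Y(\tau)=\tau\,u(\vartheta-\tau),\qquad F(x)=Y(\|a\|x).$$

For infinitely many $l$ there is $\theta\in[l,l+1]$ congruent to $\vartheta$ modulo $2\pi$. Fix such $l$ and $\theta$. The numbers $\rho_k=\theta-\theta_k$, $k\in I_l$, increase with $k$ and lie in $[-1,2]$. Moreover $\rho_{k_l}\le0$ and $\rho_{k_l'}\ge\frac12$.

Let $j\in I_l$ maximize $\nu_k\rho_k$, and write $\rho=\rho_j$. Then $\nu_j\rho\ge\nu_{k_l'}/2>0$, so $j>k_l$. Comparison with the index $j-1$ gives $\rho-R_j=\rho_{j-1}\le\rho/16$. Hence

$$0<\rho\le2R_j\le\tfrac12,\qquad \gamma_l\le b_j\rho^2. \tag{14}$$

We claim that, for almost every $\vartheta$ and all large admissible $l$,

$$\omega(\rho)\le b_j\rho^2. \tag{15}$$

If $\rho\ge b_j$, this follows from $\omega(\rho)\le\omega(2R_j)=b_j^3$. If $\rho<b_j$, then $\vartheta$ lies in $(\theta_j,\theta_j+b_j)$ modulo $2\pi$. Since $\sum b_k<\infty$, almost every $\vartheta$ lies in only finitely many of these arcs, and the claim follows. When $\omega(t)\le t^3$ for small $t$, the case $\rho<b_j$ also gives (15) for large $l$, so no $\vartheta$ has to be excluded.

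We now bound the other terms of $h$ at $Y(\rho)$. Those of $p_l$ equal $\nu_k^2\rho\sin(\rho_k-\rho)$. For $k\le j$ they are nonpositive, because $\rho_k-\rho\in[-\frac32,0]$. For $k>j$ they are at most

$$\nu_k\rho\cdot\nu_k\rho_k\le\nu_k\nu_j\rho^2\le b_j\rho^2.$$

For $l'<l$ we have $p_{l'}(Y(\rho))\le\rho\le2R_{k_l}\le\gamma_{l'}$. For $l'>l$ we have $p_{l'}(Y(\rho))\le\nu_{k_{l+1}}^2\le\gamma_l$. Together with (14) and (15), these bounds give $h(Y(\rho))\le b_j\rho^2$. On the other hand, since $\sin t\ge3t/4$ on $[0,1]$,

$$h(Y(\rho/2))\ge16b_j\,\frac\rho2\sin\frac\rho2-\gamma_l\ge2b_j\rho^2.$$

Thus $h(Y(\rho/2))>h(Y(\rho))$ for arbitrarily small $\rho>0$. Given $\tau_0>0$, take such a $\rho<\tau_0$ with $h(Y(\rho))<h(Y(\tau_0))$. The minimum of $h\circ Y$ on $[\rho/2,\tau_0]$ is then attained in the interior. So $f$ has local minimizers $x^0>0$ arbitrarily close to $0$, and $F(x^0)\ne0$ at each of them.

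Since $h$ is convex and locally Lipschitz, for every $d$ and $t\downarrow0$ we have

$$0\le f(x^0+td)-f(x^0)\le t\big[h(F(x^0)+F'(x^0)d)-f(x^0)\big]+o(t).$$

Hence $0\in D_\Delta(x^0)$, and the algorithm stops. □

**Theorem 4.** *For every $s>1$ there is a convex $h:R^2\to R$ with $h(0)=0$ and $h(y)\ge\|y\|^s$ that has the following property. For every $a\ne0$ there is a quadratic $F:R\to R^2$, with $F'(0)=a$ and with $0$ as its only zero, for which the first step of Algorithm 1 satisfies*

$$\limsup_{x^0\downarrow0}\frac{|x^1|}{(x^0)^2|\log x^0|^q}=\infty\qquad\text{for every }q<2.$$

*Proof.* Put $M=2+2/(s-1)$. For $l\ge1$ let $N=2^l$, $\varepsilon=N^{-2}$ and $b=16N^2$. For $k=jN+i$ with $0\le i,j<N$, define

$$g_{l,k}(y)=b^{-N-i}\big(\langle y,v(\theta_{l,k})\rangle-b^{-MN+j}\big),\qquad \theta_{l,k}=l+1+(1-k)\varepsilon.$$

We call $b^{-N-i}$ the slope and $b^{-MN+j}$ the offset of $g_{l,k}$. Let

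$$h(y)=\max\Big\{\|y\|^s,\ \sup_{l,k}g_{l,k}(y)\Big\}.$$

This function is finite and convex, and $h(0)=0$.

Let $a=\|a\|u(\vartheta)$, and put $F(x)=\tau u(\vartheta)-\tau^2v(\vartheta)$ with $\tau=\|a\|x$. In this scaled variable, the linearization at $\tau$ is

$$y(z)=z\,u(\vartheta)+(\tau^2-2\tau z)\,v(\vartheta).$$

Take a large $l$ for which some $\theta\in[l,l+1]$ is congruent to $\vartheta$ modulo $2\pi$. Choose $k$ with $\alpha:=\theta_{l,k}-\theta\in[\varepsilon,2\varepsilon]$. The slope $\nu$ and offset $c$ of $g_{l,k}$ satisfy

$$\nu\ge b^{1-2N},\qquad bc\le b^{-(M-1)N}.$$

Start the algorithm at $\tau=2\sqrt c$, and note that $\tau/\varepsilon\to0$ as $l\to\infty$.

If $z\le\tau^2/(16\varepsilon)$, then for large $l$

$$\langle y(z),v(\theta_{l,k})\rangle=\tau^2\cos\alpha-z(2\tau\cos\alpha+\sin\alpha)\ge\tau^2\Big(\cos\alpha-\frac\tau{8\varepsilon}-\frac18\Big)\ge2c.$$

Therefore $h(y(z))\ge\nu c$ for all such $z$.

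Next let $z^*=2\tau^2/\varepsilon$ and $y^*=y(z^*)$. For large $l$ we have $0\le\tau^2-2\tau z^*\le\tau^2$, so $\|y^*\|\le3\tau^2/\varepsilon<bc$. Hence

$$\|y^*\|^s<bc\,(bc)^{s-1}\le c\,b^{1-2N}\le\nu c.$$

The affine terms of $h$ fall into three groups.

- For $g_{l,k'}$ with $k'\le k$, the angle $\theta_{l,k'}-\theta$ lies in $[\varepsilon,1+\varepsilon]$. So $\langle y^*,v(\theta_{l,k'})\rangle\le\tau^2-z^*\varepsilon/2=0$, and $g_{l,k'}(y^*)<0$.
- The terms with the same $l$ and a larger $j$ have offset at least $bc$. So do the terms with smaller $l$, whose offsets are at least $b^{-MN/2}$. All these terms are negative at $y^*$.
- The terms with the same $l$ and $j$ and a larger $i$ have slope at most $\nu/b$. So do the terms with larger $l$, whose slopes are at most $b^{-2N}$. At $y^*$ these terms are at most $\nu\|y^*\|/b<\nu c$.

Thus $h(y^*)<\nu c$. For large $l$ the step from $\tau$ to $z^*$ respects the bound $\Delta$. Every solution of the subproblem therefore satisfies

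$$\|a\|x^1>\frac{\tau^2}{16\varepsilon}=\frac{N^2\tau^2}{16}.$$

Since $|\log\tau|=O(N\log N)$, the assertion follows. □

*Remark.* Theorems 1 and 3 together give an exact criterion. A growth function $\omega$ guarantees local convergence for almost every Jacobian, for all convex $h$ with growth $\omega$ at $\bar y$, if and only if (2) holds. For $\omega(t)=\exp(-t^{-\sigma})$ near $0$, this means $\sigma<1$. In particular, the complete independence of $h$ found in [15] does not extend to nonregular points, even generically. Theorem 4 shows that in case c) the estimate (10), which is uniform in the initial point, can fail for every $q<2$. We have not decided the endpoint $q=2$, and we do not claim that the exponents in cases b) and d) are optimal.
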